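# Nearly Tight Query Bounds for Edge-wise Moment Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-guided edge sampling scores an edit by the change it causes in the spectral moments of the random-walk matrix. Cai and Zafarani compute this change for one edit at order $k$ in $O(km)$ time. We ask: *how much of the graph must any method read to obtain such a score?* Consider $b$ edits and additive error $\delta/n$ in the $k$-th moment, where $k\ge2$, $\delta$ is at most a small constant times $\sqrt b$, and $m$ is at least a large constant times $kb$. We prove that, without preprocessing,
$$\Omega\big(\min\{m,\ k\,b^{4/3}\delta^{-2/3}\}\big)$$
graph queries are necessary in the worst case. This **unconditional lower bound** holds even when the graph is known up to isomorphism. We **match it within a factor $O(\log^{2/3}k)$** using an unbiased local estimator. With preprocessing, we maintain exact deletion scores of all edges, at every fixed order, with a linear number of arithmetic operations per edit. Nearly linear edit cost is necessary for deterministic structures with near-linear space and constant-time scores.

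## 1 Introduction

Cai and Zafarani (2026) steer a graph toward a target moment profile by repeatedly scoring candidate edits and applying the best one. They give two exact scoring methods. The *low-rank method* handles arbitrary orders and batches, and costs $O(km)$ for one edit at order $k$. The *combinatorial method* takes constant time at orders two and three, using statistics that are updated after each edit.

That exact scores can require reading the whole graph is unsurprising. However, a sampler may have no need for exact scores. It also knows the current moments and degrees, and these might reveal most of the answer. A useful limit must therefore *allow approximation and side information*, and must show how the cost grows with the order and the batch size.

**Present work.** We determine this cost up to a factor that depends only on the order. The lower bound hides a few connections between two hubs. Their number changes the score of the edge between the hubs, and a $k$-step walk amplifies that change by a factor of order $k^2$. The upper bound explores a small region exactly and samples the remaining walks. Our contributions, in the parameter range stated in the abstract, are as follows:

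- We prove a **query lower bound** in the order, batch size, accuracy and graph size (Theorem 1). For one edit, $\Omega(m)$ queries are needed already at error of order $(k/m)^{3/2}/n$. Choosing a nearly best edit is also hard (Corollary 4).
- We give a **nearly matching estimator** (Theorem 5). For one edit at any fixed order, the optimal running time without preprocessing is $\Theta(\min\{m,\delta^{-2/3}\})$.
- We extend **constant-time deletion scores to every fixed order**, with linear maintenance cost. This cost is nearly optimal among deterministic structures of near-linear size (Theorem 7).

## 2 Preliminaries

**Moment Changes.** Graphs are simple and undirected, with $n$ nodes and adjacency matrix $A$. Let $d_a$ be the degree of node $a$, let $D=\operatorname{diag}(\max\{d_a,1\})$, and let $P=AD^{-1}$. Isolated nodes thus have zero columns, as in the source paper. The $k$-th moment is $m_k=\operatorname{Tr}(P^k)/n$.

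A *batch* adds or deletes edges on $b$ distinct node pairs. Primes on matrices refer to the edited graph. We estimate
$$\Delta T_k=\operatorname{Tr}(P'^k)-\operatorname{Tr}(P^k)=n\,\Delta m_k .$$
For scale, one deletion in a $d$-regular graph with $d\ge2$ has $\Delta T_2=2/d^2$.

**Query Model.** The algorithm knows the node set and the batch. One query returns the degree of a node, the $i$-th neighbor of a node, or whether two nodes are adjacent. An algorithm *$\delta$-estimates* $\Delta T_k$ if, on every input, its additive error is at most $\delta$ with probability at least $2/3$. Running times count arithmetic, dictionary and random-number operations at unit cost. Implied constants are absolute unless the order is said to be fixed.

## 3 Moment Changes Require Many Queries

**Theorem 1 (Query lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $b\ge1$, $m\ge14000\,kb$ and $0<\delta\le c\sqrt b$. Every algorithm that $\delta$-estimates $\Delta T_k$ for batches of $b$ deletions, on graphs with at most $m$ edges, makes*
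$$\boxed{\Omega\big(\min\{m,\ k\,b^{4/3}\delta^{-2/3}\}\big)}$$
*queries in the worst case. This holds even if it is given the degree of every node and the isomorphism class of the graph.*

The isomorphism class determines all current moments and the distribution of scores over the edges. Neither therefore helps in the worst case.

### 3.1 A Gadget with a Sensitive Edge

We encode a string $x\in\{0,1\}^M$ in a graph $F(x)$ with two hubs $u,v$ and one *marked* edge.

For $k\ge3$, the marked edge is $uv$. For each $i\le M$, join new nodes $u_i,u_i'$ to $u$ and new nodes $v_i,v_i'$ to $v$. Then add
$$u_iu_i',\ v_iv_i'\quad\text{if }x_i=0,\qquad\qquad u_iv_i,\ u_i'v_i'\quad\text{if }x_i=1.$$

For $k=2$, the marked edge joins $u$ to a leaf. For each $i\le M$, take a new node $a_i$ and a new edge $c_ic_i'$. Add $ua_i,vc_i$ if $x_i=0$, and add $uc_i,va_i$ if $x_i=1$.

In both cases $F(x)$ has at most $6M+1$ edges, and its degrees do not depend on $x$. Up to an isomorphism preserving the marked edge, it depends only on the weight $|x|$. With hub neighbors listed in order of $i$, each query can be answered by reading at most one bit of $x$.

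Let $\tau(w)$ be the value of $\Delta T_k$ for deleting the marked edge when $|x|=w$.

**Lemma 2 (Sensitivity).** *If $M\ge1000k$ and $0\le w<w'\le M/k$, then*
$$\tau(w)-\tau(w')\ \ge\ \frac{k^2(w'-w)}{600M^2}.$$

The proof is in Appendix A.

### 3.2 Hiding the Gadget's Weight

Fix an integer $L\ge1$ and put $M=1000kL^2$. Call a string *light* if its weight is $2L^2$ and *heavy* if its weight is $2L^2+L$. By Lemma 2,
$$\gamma:=\tau(2L^2)-\tau(2L^2+L)\ \ge\ c_0L^{-3},\qquad c_0=1/(6\cdot10^8).\tag{1}$$

Draw independent fair bits $\sigma_1,\dots,\sigma_b$. If $\sigma_i=1$, let $x^i$ be heavy and $y^i$ light. Otherwise let $x^i$ be light and $y^i$ heavy. Given their weights, all strings are uniform and independent.

The input graph is the disjoint union of all $F(x^i)$ and $F(y^i)$. Every outcome has the same degrees and the same isomorphism class. The batch deletes the marked edge of each $F(x^i)$, so
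$$\Delta T_k=b\,\tau(2L^2)-\gamma\sum_i\sigma_i.\tag{2}$$

As soon as an algorithm has read $L^2$ ones or $M/2$ bits in the pair $(x^i,y^i)$, we *expose* that whole pair for free. The *transcript* consists of the algorithm's coins and all bits read or exposed. Let $\pi_i$ be the probability that $\sigma_i=1$ given the final transcript.

**Lemma 3 (Information per query).** *The bits $\sigma_i$ are independent given the transcript. If at most $Q$ bits are read, then $\sum_i\mathbb E(\pi_i-\tfrac12)^2\le3Q/M$.*

The proof is in Appendix B.

*Proof of Theorem 1.* Set $c=c_0/8$. Let $L$ be the largest integer with
$$L^3\le c\sqrt b/\delta\qquad\text{and}\qquad14000\,kbL^2\le m.$$
The hypotheses give $L\ge1$. The graph has at most $2b(6M+1)\le m$ edges, and $bM=\Omega(\min\{m,kb^{4/3}\delta^{-2/3}\})$.

Take the median of a constant number of runs to raise the success probability to $0.99$. By (1) and (2), the resulting algorithm estimates $\sum_i\sigma_i$ within $\sqrt b/8$ with that probability. Suppose it makes at most $bM/24$ queries.

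Let $\tilde\sigma$ be a conditionally independent copy of $\sigma$ given the transcript, and put $Y=\sum_i(\sigma_i-\tilde\sigma_i)$. Given the transcript, the summands are independent, symmetric and $\{0,\pm1\}$-valued, with variances $2\pi_i(1-\pi_i)\le\frac12$. Together with Lemma 3, this gives
$$\mathbb EY^2=\frac b2-2\sum_i\mathbb E(\pi_i-\tfrac12)^2\ge\frac b4,\qquad \mathbb EY^4\le\frac b2+\frac{3b(b-1)}4\le b^2 .$$

The estimate is as likely to be accurate for $\tilde\sigma$ as for $\sigma$. Hence $\Pr[|Y|>\sqrt b/4]\le0.02$. Cauchy–Schwarz now yields
$$\mathbb EY^2\le b/16+\sqrt{0.02}\,b<b/4,$$
a contradiction. ∎

### 3.3 Moment-Guided Edge Selection

A sampler might try to select an edit without estimating every score. With the single order $k$ and target $m_k^*=0$, the greedy rule of Cai and Zafarani selects the candidate with the smallest $\Delta T_k$.

**Corollary 4 (Selection).** *Let $k,q\ge2$, $m\ge14000\,kq$ and $0<\delta\le c$. Suppose an algorithm receives $q$ candidate deletions in a graph with at most $m$ edges. If it returns, with probability at least $2/3$, a candidate whose $\Delta T_k$ is within $\delta$ of the smallest, then it makes $\Omega(\min\{m,qk\delta^{-2/3}\})$ queries in the worst case. This holds with the side information of Theorem 1.*

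The proof is in Appendix B.

## 4 A Local Estimator Nearly Matches the Bound

**Theorem 5 (Upper bound).** *Let $k\ge2$, $b\ge1$ and $0<\delta\le\sqrt b$. There is an algorithm that, for every graph and every batch of $b$ edits, returns an unbiased estimate of $\Delta T_k$ with variance at most $\delta^2/6$. Its expected number of queries is*
$$\boxed{O\big(k\,b^{4/3}\delta^{-2/3}\log^{2/3}k\big)}$$
*and its expected time is at most $O(k)$ times this bound.*

Stopping at six times the expected-query bound gives a $\delta$-estimate with a worst-case query guarantee, by the inequalities of Markov and Chebyshev. Alternatively, reading all components touched by the batch gives the exact answer with $O(m+b)$ queries. Theorem 1 is therefore tight within $O(\log^{2/3}k)$ throughout its range. For one edit and fixed $k$, the better of this estimator and the low-rank method takes optimal time $\Theta(\min\{m,\delta^{-2/3}\})$.

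We prove Theorem 5 in four steps, starting with a single deletion.

**Two layers: a moment change is a sum of six transition entries.** Put $S_t=\sum_{j=0}^{t-1}P'^jP^{t-1-j}$. Telescoping and cyclic invariance of the trace give $\Delta T_k=\operatorname{Tr}(S_k(P'-P))$. Also,
$$(P'-P)D'=P(D-D')-(A-A'),\qquad S_kP=S_{k+1}-P'^k.$$
Therefore
$$\Delta T_k=\operatorname{Tr}\big[D'^{-1}(S_{k+1}-P'^k)(D-D')\big]-\operatorname{Tr}\big[D'^{-1}S_k(A-A')\big].\tag{3}$$

Take two copies of the node set as states. Give the states weights $\mu_a$, taken from $D$ on the first copy and from $D'$ on the second. Write $\langle x,y\rangle=\sum_ax_ay_a/\mu_a$, with norm $\|\cdot\|$. With $\kappa=k/(k+1)$, define
$$W=\kappa\begin{pmatrix}P&0\\ \frac1{2k}I&P'\end{pmatrix},\qquad W^*=\kappa\begin{pmatrix}P&\frac1{2k}DD'^{-1}\\0&P'\end{pmatrix}.$$
These matrices are adjoint for $\langle\cdot,\cdot\rangle$. Both are nonnegative. Their column sums are at most one because $D'\le D\le2D'$.

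The lower blocks of $W^t$ are $\kappa^tS_t/(2k)$ and $\kappa^tP'^t$. Each of $D-D'$ and $A-A'$ has at most two nonzero entries, all equal to one. Thus (3) is a linear combination of at most six quantities
$$\langle e_\beta,W^\ell e_\alpha\rangle,\qquad\ell\in\{k,k+1\},$$
with coefficients of absolute value at most $2k\kappa^{-k-1}\le8k$.

**Bounded capacity: only a small region is read.** Fix $\rho\in(0,1]$. We propagate mass from $\alpha$ and let each state $a$ retain at most $\rho\mu_a$ *in total over all times*. Starting from $g_0=e_\alpha$, compute entrywise, for $t=0,\dots,\ell$,
$$r_t=\min\Big\{g_t,\ \rho\mu-\sum_{s<t}r_s\Big\},\qquad h_t=g_t-r_t,\qquad g_{t+1}=Wh_t.$$
All these vectors are nonnegative, and induction gives
$$W^te_\alpha=h_t+\Phi_t,\qquad\Phi_t:=\sum_{s\le t}W^{t-s}r_s.\tag{4}$$

The retained vector $r=\sum_tr_t$ has total mass at most one and satisfies $r\le\rho\mu$. Hence
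$$\|r\|^2\le\rho.\tag{5}$$

If $h_t(a)>0$ at any time, then $r(a)=\rho\mu_a$. Such states have total weight at most $1/\rho$. Only their columns of $W$ are needed. Reading column $a$, together with the weights of the states in its support, takes $O(\mu_a)$ queries. The computation therefore takes $O(1/\rho)$ queries and $O(k/\rho)$ time.

Run the same procedure from $\beta$ with $W^*$, obtaining $r_t^*,h_t^*,\Phi_t^*$. Applying (4) on both sides gives
$$\langle e_\beta,W^\ell e_\alpha\rangle=\underbrace{\langle e_\beta,h_\ell\rangle+\sum_{s=0}^{\ell}\langle h^*_{\ell-s},r_s\rangle}_{\text{computed exactly}}+\underbrace{\sum_{t=0}^{\ell}\langle r^*_{\ell-t},\Phi_t\rangle}_{\text{sampled}}.\tag{6}$$

**Sampling: the remaining walks have small variance.** Create a particle at state $a$ and time $s$ with probability $r_s(a)$. With the leftover probability, create none. The particle moves according to $W$ and dies with the probability missing from the current column. Its position $X_t$ satisfies $\Pr[X_t=a]=\Phi_t(a)$. Summing over the times $t\le\ell$ at which it is alive, set
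$$Z=\sum_t r^*_{\ell-t}(X_t)/\mu_{X_t}.$$
Then $\mathbb EZ$ is the last sum in (6). One sample takes $O(k)$ steps.

The difficulty is that mass retained at different times can later arrive at one state simultaneously. The next lemma, proved in Appendix C, controls this effect.

**Lemma 6 (Maximal inequality for staggered sources).** *For nonnegative vectors $r_0,\dots,r_\ell$ with $\ell\le k+1$,*
$$\Big\|\max_{t\le\ell}\sum_{s\le t}W^{t-s}r_s\Big\|\le O(\log k)\,\Big\|\sum_sr_s\Big\|,$$
*where the maximum is entrywise. The same holds for $W^*$.*

Given $X_t=a$, the expected contribution to $Z$ from times $j\ge t$ is
$$\sum_{j=t}^{\ell}\langle r^*_{\ell-j},W^{j-t}e_a\rangle=\Phi^*_{\ell-t}(a)/\mu_a.$$
Expand $Z^2$ according to the earlier of the two times. Using $\sum_tr_t^*\le\rho\mu$, then Cauchy–Schwarz, Lemma 6 and (5), we obtain
$$\mathbb EZ^2\le2\sum_{t,a}\Phi_t(a)\,\frac{r^*_{\ell-t}(a)}{\mu_a}\,\frac{\Phi^*_{\ell-t}(a)}{\mu_a}\le2\rho\,\big\langle\max_t\Phi_t,\max_t\Phi_t^*\big\rangle=O(\rho^2\log^2k).$$

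Average $N$ independent samples for each of the six entries, and choose $\rho=1/(kN)$. This gives an unbiased estimate for one deletion with
$$\text{variance }O(N^{-3}\log^2k),\qquad O(kN)\text{ queries},\qquad O(k^2N)\text{ time}.\tag{7}$$

**Batches: independent errors add in variance.** An addition is the negative of a deletion from the edited graph. Order the $b$ edits and estimate each successive change independently. The changes sum exactly to $\Delta T_k$, including all interactions between edits. By (7), the total variance is at most $\delta^2/6$ for a suitable integer
$$N=O\big((b\log^2k/\delta^2)^{1/3}\big).$$
The assumption $\delta\le\sqrt b$ absorbs the rounding. The total cost is $O(bkN)$ queries and $O(bk^2N)$ time.

It remains to simulate access to the intermediate graphs. Their degrees follow from the original degrees and the batch. At each node where the batch deletes more than half of the original edges, read the entire adjacency list in advance. This costs $O(b)$ queries in total. At every other node, listing the current neighbors costs at most twice the current degree, and rejection sampling gives a uniform current neighbor in $O(1)$ expected queries. This proves Theorem 5. ∎

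## 5 Maintained Statistics Move the Cost to the Edits

The combinatorial method avoids Theorem 1 by storing information about individual nodes and pairs. Constant-time deletion scores are in fact available at every fixed order, but they must be paid for when the graph changes.

**Theorem 7 (Maintained scores).**

1. *After $O(Kn(m+n)+K^2m)$ preprocessing, the exact values $\Delta T_2,\dots,\Delta T_K$ for every single-edge deletion can be maintained explicitly. This uses $O(K(m+n))$ stored numbers and $O(K^2(m+n))$ arithmetic operations per edge addition or deletion.*
2. *Consider a deterministic cell-probe structure with arbitrary preprocessing and $m\log^{O(1)}m$ cells of $\Theta(\log m)$ bits, on graphs with $n=O(m)$. If it returns $\Delta T_2$ for any edge deletion in $o(\log m/\log\log m)$ probes, then its worst-case edit cost is at least $m^{1-o(1)}$.*

Appendix D gives the proof. At fixed orders and $n=O(m)$, part 1 performs a full greedy deletion step in $O(m)$ operations. Applying the low-rank bound separately to every edge gives $O(m^2)$.

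Both parts also hold for scores modulo a prime $p$ with $n<p\le n^{O(1)}$. For that version they match, up to $m^{o(1)}$, in the same model.

## 6 Related Work

**Estimating spectral moments.** Cohen-Steiner et al. (2018) estimate moments by random walks to approximate the spectrum. Jin et al. (2023) and Peng et al. (2026) prove lower bounds for spectral density estimation. These works concern averages over the whole graph. We study the change caused by specified edits, at a scale below $1/n$ for one edit. Block triangular matrices are a known tool for updating matrix functions (Beckermann et al., 2018).

**Local estimation of random-walk quantities.** Combining local propagation with sampled walks is due, for fixed walk lengths, to Banerjee and Lofgren (2015). The accuracy exponent $2/3$ also appears in earlier work. Cui et al. (2025) and Kwok et al. (2025) estimate effective resistance within $\varepsilon$ in $\tilde O(L^{7/3}\varepsilon^{-2/3})$ time, where $L$ is a truncation length.

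The closest work is that of Cui, Wei and Yang (2026) on local push and optimal query complexity for PageRank and effective resistance. Those quantities sum over walk lengths. A moment fixes one length of a non-lazy walk, so retained mass has to be tracked by time. Lemma 6 does this at a loss depending only on $k$. It combines the maximal inequality of Stein (1961) and Rota (1962) with the Rademacher–Menshov dyadic argument. The capacity rule is that of the divisible sandpile (Levine and Peres, 2009).

**Sampling and data structure bounds.** Lemma 3 is a variant of the classical difficulty of estimating an average (Canetti et al., 1995). Theorem 7 applies known tools: dynamic matrix inversion (Sankowski, 2004) for part 1, and the threshold theorem of Clifford et al. (2015) for part 2. The main new results are Theorems 1 and 5.

## 7 Conclusion

In the range of Theorem 1, estimating a moment change takes $\min\{m,kb^{4/3}\delta^{-2/3}\}$ queries, up to a factor $O(\log^{2/3}k)$. For one edit at a fixed order without preprocessing, the low-rank method can be improved asymptotically exactly when the permitted trace error is much larger than $m^{-3/2}$. Two questions remain open for growing $k$: whether the logarithmic factor is necessary, and whether the running time can match the number of queries.

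## Appendix A: Sensitivity of the Marked Edge

We prove Lemma 2.

**Order two.** Use $\operatorname{Tr}(P^2)=2\sum_{\{a,a'\}\in E}1/(d_ad_{a'})$. The inverse degrees of the $M$ unmarked neighbors of $u$ sum to $M-w/2$. Thus
$$\tau(w)=\frac{2M-w}{M(M+1)}-\frac2{M+1}=-\frac{w}{M(M+1)},$$
which implies the claim.

**A generating function for $k\ge3$.** Put $d=2M$ and $\theta=w/M$. Let $s\in\{0,1\}$ indicate whether $uv$ is present. In $D-zA$, the nodes other than the hubs form $2M$ diagonal blocks, each with inverse
$$\begin{pmatrix}2&-z\\-z&2\end{pmatrix}^{-1}=\frac1{4-z^2}\begin{pmatrix}2&z\\z&2\end{pmatrix}.$$
The Schur complement on $\{u,v\}$ has diagonal and off-diagonal entries
$$s+d-d\,\frac{2z^2+(1-\theta)z^3}{4-z^2}\qquad\text{and}\qquad-sz-d\,\frac{\theta z^3}{4-z^2}.$$
Its determinant is the product of their sum and their difference. Therefore
$$\det(D-zA)=(4-z^2)^{2M}\big[s(1-z)+d(1-f_0)\big]\big[s(1+z)+d(1-f_\theta)\big],$$
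where
$$f_\theta=\frac{2z^2+(1-2\theta)z^3}{4-z^2}.$$

Define the power series
$$U=\frac1{1-f_\theta},\qquad H=(1+z)U,\qquad J=-\partial_\theta H=\frac{2z^3}{4-z^2}HU.$$
Recall that $\log\det(I-zP)=-\sum_{j\ge1}\operatorname{Tr}(P^j)z^j/j$. Comparing $s=1$ with $s=0$ shows that $\tau(w)$ equals a term independent of $w$ plus
$$\psi(\theta)=k\,[z^k]\log(1+H/d).$$
We treat $\theta\in[0,1/k]$ as a real parameter. Then
$$-\psi'(\theta)=\frac kd\,[z^k]\frac J{1+H/d}.\tag{8}$$

**Coefficient bounds.** Write $U_t,H_t,J_t$ for coefficients of $z^t$. The coefficients of $f_\theta$ are nonnegative and sum to $1-2\theta/3\le1$. Induction on $U=1+f_\theta U$ gives $0\le U_t\le1$. Hence $0\le H_t\le2$.

Direct expansion gives $H_0=H_1=1$, $H_2=\frac12$ and $H_3=\frac34-\frac\theta2$. For $t\ge4$,
$$H_t=\tfrac34H_{t-2}+\tfrac{1-2\theta}4H_{t-3}.$$
By induction, $H_t\ge\frac12(1-\theta/2)^t$, which is at least $\frac14$ for $t\le k$.

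The series $2z^3/(4-z^2)$ starts with $z^3/2$, and its coefficients are nonnegative with sum $2/3$. Hence $0\le J_t\le4k/3$ for $t\le k$. Moreover,
$$J_k\ge\frac12[z^{k-3}]HU\ge\frac18\sum_{t=0}^{k-3}U_t\ge\frac1{16}\sum_{t=0}^{k-3}H_t\ge\frac{k-2}{64}\ge\frac k{192}.$$

**The denominator is close to one.** The sum of absolute coefficients through degree $k$ is a submultiplicative norm on series modulo $z^{k+1}$. The norm of $H/d$ is at most $(k+1)/M\le1/750$. So the norm of $(1+H/d)^{-1}-1$ is at most $1/749$. Equation (8) gives
$$-\psi'(\theta)\ge\frac k{2M}\Big(\frac k{192}-\frac{4k}{3\cdot749}\Big)\ge\frac{k^2}{600M}.$$
Integrating from $w/M$ to $w'/M$ proves the lemma. ∎

## Appendix B: Information Revealed by Queries

*Proof of Lemma 3.* Fix the coins. Each transcript specifies the values of certain bits, so it is a product event over the $b$ independent pairs. The pairs therefore remain conditionally independent at every stage. In particular, reading one pair changes only its own posterior.

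Consider a fresh bit in an unexposed pair. Suppose $t<M/2$ bits of that string have been read, of which $o<L^2$ were ones. Given $\sigma_i=j$, the new bit is one with probability
$$p_j=\frac{w_j-o}{M-t},\qquad\{w_0,w_1\}=\{2L^2,2L^2+L\}.$$
Consequently,
$$L^2/M\le p_j\le6L^2/M\le\tfrac12,\qquad|p_1-p_0|\le2L/M.$$

Let $\pi$ be the current posterior and $\bar p=\pi p_1+(1-\pi)p_0$. By Bayes' rule, the change in $\pi$ has conditional mean zero and conditional variance
$$\frac{\pi^2(1-\pi)^2(p_1-p_0)^2}{\bar p(1-\bar p)}\le\frac1{16}\cdot\frac{4L^2/M^2}{L^2/(2M)}=\frac1{2M}.$$

Treat each exposure as a separate step. Its increment has conditional variance at most $1/4$. At most $2Q/M$ pairs are exposed by reaching $M/2$ reads. The expected number of ones read in unexposed pairs is at most $6L^2Q/M$, so at most $6Q/M$ pairs in expectation are exposed by reaching $L^2$ ones.

Each posterior is a martingale starting at $1/2$. Orthogonality of increments gives
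$$\sum_i\mathbb E(\pi_i-\tfrac12)^2\le\frac Q{2M}+\frac14\cdot\frac{8Q}M\le\frac{3Q}M.\qquad∎$$

*Proof of Corollary 4.* Use $q$ pairs of gadgets. Take the largest $L$ with $L^3\le c/\delta$ and $14000\,kqL^2\le m$. The candidates are the marked edges of the graphs $F(x^i)$. Since $\delta<\gamma$, candidate $i$ is the only correct answer when $\sigma_i=1$ and all other bits of $\sigma$ vanish.

Suppose the selector makes at most $Q$ queries, and run it with $\sigma=0$. At least $q-1\ge q/2$ indices are each returned with probability at most $1/2$. One of these, say $i$, has at most $2Q/q$ expected reads in its pair.

Now place one unknown pair in position $i$ and simulate the others with $\sigma_j=0$. Accept if the selector returns $i$ or attempts more than $24Q/q$ reads in that pair. The acceptance probability is at least $2/3$ when $\sigma_i=1$. By Markov's inequality, it is at most $1/2+1/12$ when $\sigma_i=0$.

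Under a fair prior, the difference between these probabilities is $4\,\mathbb E[\mathbf 1_{\rm accept}(\pi_i-\frac12)]$. Lemma 3 for one pair and Cauchy–Schwarz therefore give
$$\tfrac1{12}\le4\sqrt{72Q/(qM)}.$$
Thus $Q=\Omega(qM)=\Omega(\min\{m,qk\delta^{-2/3}\})$. ∎

## Appendix C: The Maximal Inequality

We prove Lemma 6.

**One graph.** For $x\ge0$, let $\mathcal M_Px=\sup_{t\ge0}P^tx$. We first recall Rota's argument that
$$\|\mathcal M_Px\|\le4\|x\|\tag{9}$$
in the norm with weights $D^{-1}$.

Isolated nodes contribute only at $t=0$ and can be set aside. Write $x=Df$ and $\mathsf P=D^{-1}A$, so that $P^tx=D\mathsf P^tf$. Let $(\xi_t)$ be the walk started with probabilities proportional to degree. By reversibility and the Markov property,
$$(\mathsf P^tf)(\xi_t)=\mathbb E[f(\xi_0)\mid\xi_t,\xi_{t+1},\dots].$$
This is a reverse martingale. Its conditional expectation given $\xi_0$ is $(\mathsf P^{2t}f)(\xi_0)$. Jensen's inequality and Doob's $L^2$ inequality thus bound the norm of the supremum over even times by $2\|x\|$. Applying the same bound to $Px$, with $\|Px\|\le\|x\|$, covers odd times and proves (9).

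**Two layers.** For $x\ge0$, put
$$\mathcal Mx=\max_{t\le k+1}W^tx,\qquad\mathcal M^*x=\max_{t\le k+1}(W^*)^tx.$$
For $t\le k+1$ and $y\ge0$, the off-diagonal block of $W^t$ maps $y$ to a vector at most $\mathcal M_{P'}\mathcal M_Py$. The corresponding bound for $(W^*)^t$ is $2\mathcal M_P\mathcal M_{P'}y$. The norms on the two layers differ by a factor of at most $\sqrt2$. Hence (9) gives an absolute constant $C$ with
$$\|\mathcal Mx\|\le C\|x\|,\qquad\|\mathcal M^*x\|\le C\|x\|.$$

**Staggered sources.** For a dyadic interval $I=\{i2^j,\dots,(i+1)2^j-1\}\subseteq\{0,\dots,\ell\}$, define
$$r_I=\sum_{s\in I}r_s,\qquad y_I=\sum_{s\in I}W^{\max I-s}r_s.$$
By adjointness and nonnegativity,
$$\|y_I\|^2=\sum_{s\in I}\big\langle(W^*)^{\max I-s}y_I,\,r_s\big\rangle\le\langle\mathcal M^*y_I,r_I\rangle\le C\|y_I\|\,\|r_I\|.$$
It follows that $\|\mathcal My_I\|\le C^2\|r_I\|$.

Each prefix $\{0,\dots,t\}$ is a disjoint union of dyadic intervals of distinct lengths. An interval $I$ in this union contributes $W^{t-\max I}y_I\le\mathcal My_I$. Therefore
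$$\max_{t\le\ell}\sum_{s\le t}W^{t-s}r_s\le\sum_j\max_{|I|=2^j}\mathcal My_I.$$
For each $j$,
$$\Big\|\max_{|I|=2^j}\mathcal My_I\Big\|^2\le C^4\sum_{|I|=2^j}\|r_I\|^2\le C^4\Big\|\sum_sr_s\Big\|^2.$$
The last step uses $r_I\ge0$. There are $O(\log k)$ values of $j$, so the triangle inequality finishes the proof. Exchanging $W$ and $W^*$ gives the second assertion. ∎

## Appendix D: Maintaining All Deletion Scores

*Proof of Theorem 7, part 1.* Work with power series modulo $z^{K+1}$. Store the entries of the symmetric matrix
$$\Gamma=(D-zA)^{-1}=\sum_tz^tD^{-1}P^t$$
on the diagonal and on the edges. Sparse propagation computes any one column in $O(K(m+n))$ operations.

An edit on $uv$ adds $RER^\top$ to $D-zA$. Here $R=[e_u,e_v]$, and $E$ is an explicit $2\times2$ matrix of degree one in $z$. Put $\Sigma=I+R^\top\Gamma RE$. Its constant term is $\operatorname{diag}(D'_{uu}/D_{uu},D'_{vv}/D_{vv})$, so $\Sigma$ is invertible. The determinant lemma and the Woodbury identity give
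$$\sum_{k\ge1}\Delta T_kz^k=-z\,\frac{\partial_z\det\Sigma}{\det\Sigma},\qquad\Gamma'=\Gamma-(\Gamma R)\,E\,\Sigma^{-1}(\Gamma R)^\top.$$

The first formula gives all scores of an edge from its stored entries in $O(K^2)$ operations. This yields the preprocessing bound.

To apply an edit, compute the two columns $\Gamma R$. They include the entry needed for a newly added edge. Update each stored entry by the second formula in $O(K^2)$ operations, and then recompute all scores. The only scalars inverted are products and ratios of positive integers below $n$. The procedure thus also works modulo any prime $p>n$. ∎

*Proof of Theorem 7, part 2.* In the *multiphase problem*, one preprocesses sets $X_1,\dots,X_N\subseteq[h]$, then processes a set $Y\subseteq[h]$, and finally receives $i$ and decides whether $X_i\cap Y=\varnothing$.

We use Theorem 1 of Clifford et al. (2015). Suppose cells have $w=\Omega(\log N)$ bits and $w^4\le h\le N$. A deterministic structure with $Nh^{O(1)}$ cells that answers the final query in $o(\log N/\log h)$ probes needs $N^{1-o(1)}/w$ probes to process $Y$.

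Take $h=\lceil\log N\rceil^5$. Create hubs $z_j,\bar z_j$ for $j\le h$. For each $i\le N$, create a node $x_i$ with a pendant leaf $y_i$. Join $x_i$ to $z_j$ if $j\in X_i$, and to $\bar z_j$ otherwise. Add leaves until every hub has degree $N+1$. Each hub receives at least one leaf, whose name we fix in advance. Then $n,m=\Theta(Nh)$, and the assumed space and query bounds meet the cited hypotheses for large $N$.

To process $Y$, delete the designated leaf edge at $z_j$ for each $j\in Y$. The candidate deletion $x_iy_i$ now has
$$\Delta T_2=\frac2{h(h+1)}\left(\frac h{N+1}+\frac{|X_i\cap Y|}{N(N+1)}\right)-\frac2{h+1}.$$
This value determines whether $X_i\cap Y$ is empty, and so does its residue modulo any prime $p>n$. Processing $Y$ takes at most $h$ edits. Some edit therefore costs at least $N^{1-o(1)}/(wh)=m^{1-o(1)}$ probes. ∎
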